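# How Often Can a NoBox Attack Succeed? Tight Bounds for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A NoBox attacker must fool every classifier in a hypothesis class without seeing or querying the target. Adversarial Example Games show that, for a convex loss and a convex class, such an attacker can guarantee the same loss as a whitebox attacker. Attacks, however, are judged by the error rate they cause. We determine how much of the whitebox error rate a NoBox attacker can guarantee against binary linear classifiers under $\ell_\infty$ perturbations in $\mathbb R^d$. In the worst case over data distributions, the fraction is $\Theta(\log d/d)$. We construct a separable dataset on which whitebox attacks force every linear classifier to err at least 45% of the time, while every generator leaves some linear classifier with error $O(\log d/d)$. Conversely, for every distribution there is a random class-wise translation that attains this fraction. If the NoBox attacker has $C\ge1$ times the whitebox budget, the fraction becomes $\Theta\big(\frac{C^2}{d}\log(1+\frac d{C^2})\big)$. If the target is also known to have zero clean error, it becomes $\Theta\big(1-\frac1C+\frac{\log d}{d}\big)$. So a constant-factor increase in budget and perfect clean accuracy remove the dependence on dimension together, although neither does so alone.

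## 1 Introduction

An attack that is prepared without access to its target has to work against many classifiers at once. Bose et al. [1] call this the *non-interactive blackbox* (NoBox) setting and model it as an *Adversarial Example Game* (AEG) between a generator and a classifier. Their minimax theorem says that, under convexity assumptions, the generator loses nothing by moving first. For binary logistic regression they also give an optimal generator, under a support condition on the robust solution. It translates the two classes by opposite vectors.

These guarantees concern a convex loss such as cross-entropy, while the experiments of [1] report error rates. It is known that minimax equality can fail for the error rate, even for linear classifiers [5]. One could still hope that some generator recovers a constant fraction of the whitebox error. Bose et al. also find that their attacks improve when the game is biased towards classifiers that do well on clean data. Their minimax theorem holds with or without this bias, so it does not say what the bias buys.

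**Contributions.** We settle both questions, up to absolute constants, for binary linear classifiers and $\ell_\infty$ perturbations.

Our first result is a dataset on which the logistic game has its largest possible value and whitebox attacks bring every linear classifier close to chance. Yet no generator can guarantee an error above $O(\log d/d)$. A constant error rate requires $\Omega(\sqrt d)$ times the whitebox budget.

We then show that this dataset is extremal at every budget. The matching attacks add noise to class-wise translations. The noise is needed, because deterministic translations guarantee only a $\Theta(1/d)$ fraction in the worst case, however large the budget. Our attacks depend on the data distribution, and we prove their existence without giving an efficient algorithm.

Finally, we quantify the value of knowing that the target is accurate. At equal budgets, even zero clean error leaves the worst-case fraction at $\Theta(\log d/d)$. With zero clean error and twice the budget, one translation recovers half of the whitebox value in every dimension.

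## 2 Background and Preliminaries

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$. A linear classifier is a function $f(x)=w\cdot x+b$. It errs on $(x,y)$ if $yf(x)\le0$. We write
$$F_f(s)=\mathbb P_{\mathcal D}\big(yf(x)\le s\big)$$
for the distribution function of its margin, so that $F_f(0)$ is its clean error. Logarithms are natural, and $s^\pm=\max(\pm s,0)$.

**Whitebox attacks.** An attacker who knows $f$ and has $\ell_\infty$ budget $\epsilon$ can lower every margin by exactly $\epsilon\|w\|_1$. The error it can force on all linear classifiers is therefore
$$W_\epsilon=\inf_f F_f(\epsilon\|w\|_1).$$

### 2.1 NoBox Attacks

We use three types of generators.

- **General generators.** As in [1], $\mathcal G_\epsilon$ consists of the measurable maps $g(x,y,z)$ with $\|g(x,y,z)-x\|_\infty\le\epsilon$. The latent variable $z$ is uniform on $[0,1]$ and independent of the data.
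- **Universal generators.** These have the form $g(x,y,z)=x-y\,\delta(z)$.
- **Translations.** These are universal generators with constant $\delta$. The generator of [1, Prop. 2] is one.

The error of $f$ under $g$ is $\operatorname{err}(f,g)=\mathbb P\big(yf(g(x,y,z))\le0\big)$. For a universal generator it equals $\mathbb E\,F_f(w\cdot\delta)$.

## 3 The Error-Rate Game

**Framework.** We keep the players of an AEG and take the error rate as the payoff.

**Definition 1.** The NoBox value is
$$N_\epsilon=\sup_{g\in\mathcal G_\epsilon}\ \inf_f\ \operatorname{err}(f,g).$$
Restricting the supremum to universal generators defines $U_\epsilon$. Restricting it to translations defines $T_\epsilon$.

Clearly $T_\epsilon\le U_\epsilon\le N_\epsilon\le W_\epsilon$. A minimax theorem would say that $N_\epsilon=W_\epsilon$. We study the ratio $N_{C\epsilon}/W_\epsilon$, where $C\ge1$ is a budget advantage given to the NoBox attacker.

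**Restricting the game to accurate targets.** The regularized game of [1] penalizes the classifier's clean loss. We use the corresponding constraint. The values $N^\tau_\epsilon,U^\tau_\epsilon,T^\tau_\epsilon$ are defined as above, with the infimum restricted to classifiers of clean error at most $\tau$. An empty infimum equals 1. The benchmark $W_\epsilon$ always refers to all linear classifiers.

## 4 Theoretical results

Let $\psi(s)=s\log(1+1/s)$. This function increases from 0 to 1, and $\psi(ks)\le k\psi(s)$ for $k\ge1$. Below, $c_1,c_2>0$ are absolute constants, $d\ge2$ and $\epsilon>0$. Full proofs are in the appendix.

**Theorem 1.**

1. For every $\mathcal D$ and every $C\ge1$,
$$N_{C\epsilon}\ge U_{C\epsilon}\ge c_1\,\psi(C^2/d)\,W_\epsilon .$$
2. There is a linearly separable dataset $\mathcal D^*$ of $2(d-1)$ points with $W_\epsilon\ge0.45$ and
$$N_{C\epsilon}\le c_2\,\psi(C^2/d)\qquad\text{for all }C\ge1 .$$

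The same dataset shows the limits of knowing that the target is accurate.

**Theorem 2.**

1. For every $\mathcal D$ and every $C\ge1$,
$$U^0_{C\epsilon}\ge c_1\big(1-\tfrac1C+\psi(1/d)\big)W_\epsilon .$$
On $\mathcal D^*$ we have $N^0_{C\epsilon}\le c_2\big(1-\frac1C+\psi(1/d)\big)$.
2. For every $\mathcal D$, every $C\ge20$ and every $0<\tau\le W_\epsilon/4$,
$$U^\tau_{C\epsilon}\ge c_1W_\epsilon\exp\Big(-\frac{c_2\,\tau d}{C^2W_\epsilon}\Big).$$
On $\mathcal D^*$ we have $N^\tau_{C\epsilon}\le\tau+2\exp(-c_1\tau d/C^2)$ for all $C\ge1$ and $\tau\in(0,1]$.

Suppose that $C\ge20$ and that $W_\epsilon$ is a constant. The second part says that a clean error of order $C^2/d$ is the threshold for guaranteeing a constant success rate.

### 4.1 A simple setup: one-hot data

Let $n=d-1$ and $K\ge2$, and let $e_0,\dots,e_n$ be the standard basis. The dataset $\mathcal D_K$ draws $y\in\{\pm1\}$ and $i\in\{1,\dots,n\}$ uniformly and independently, and sets
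$$x=y\,\epsilon\,\big(e_0+\tfrac nK e_i\big).$$
We take $\mathcal D^*=\mathcal D_{10}$.

**Proposition 1.** Let $C\ge1$ and $q\in(0,1)$, and put $B(q)=q+\exp\big(-\frac{qn}{12K^2C^2}\big)$. On $\mathcal D_K$:

1. $W_\epsilon\ge\frac12(1-\frac1K)$.
2. $N_{C\epsilon}\le B(q)$ and $N^{2q}_{C\epsilon}\le2B(q)$.
3. $N^0_{C\epsilon}\le B(q)$ if $q\ge2(C-1)$.
4. $T_{C\epsilon}\le1/n$.

*Proof sketch.* A robust classifier must spend more than a $K/n$ share of its $\ell_1$ weight on each point it protects, so it protects few points. Against a generator that has already been fixed, the defender can do better. It gives up a random fraction $q$ of the points and assigns them large negative weights, so that each weight has mean zero. The effect of any fixed perturbation then concentrates around zero. ∎

The logistic game sees none of this. The translation $\delta=\epsilon(e_0+\frac1K\sum_{i\ge1}e_i)$ gives every linear classifier mean margin zero. By Jensen's inequality it forces logistic loss at least $\log 2$, which is the loss of $f=0$. It is therefore an optimal generator for the unregularized logistic AEG. By part 4, it leaves a classifier with error at most $1/n$.

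### 4.2 General data distributions

We start with what translations can achieve.

**Proposition 2.** For every $\mathcal D$, $C>1$ and $\tau\ge0$,
$$T_\epsilon\ge\frac{W_\epsilon}{d+1}\qquad\text{and}\qquad T^\tau_{C\epsilon}\ge\Big(1-\frac1C\Big)\big(W_\epsilon-(d+1)\tau\big).$$

*Proof sketch.* Suppose that each translation is resisted by some classifier. A fixed-point argument gives a translation that is an optimal whitebox attack on an average of classifiers that resist it. By Carathéodory's theorem, $d+1$ classifiers suffice in this average. A union bound over them shows that the average is robust. ∎

To improve the factor $d+1$ we must average fewer classifiers. Noise makes this possible. A classifier that resists a noisy attack has spare margin on most points, and this margin pays for the error of a sparser average.

**Proposition 3.** Let $C\ge20$, $t\ge2$ and $m=\lceil64d/(C^2t)\rceil$. For every $\mathcal D$ and $\tau\ge0$,
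$$W_\epsilon\le m\tau+2e^{4t}U^\tau_{C\epsilon}\qquad\text{and}\qquad W_\epsilon\le(2m+4e^{4t})\,U_{C\epsilon}.$$

The hardest case is $C=1$. The translation may then use the whole budget and leave no room for symmetric noise.

**Proposition 4.** For every $\mathcal D$, we have $U_\epsilon\ge c_1\psi(1/d)\,W_\epsilon$.

*Proof sketch.* Each coordinate receives a two-point noise whose bias and width are chosen by the fixed point. We split each weight vector into a clipped part and a remainder. With probability at least $d^{-3/10}$, the noise attacks the remainder optimally and also gains on the clipped part. We then sample $O(d/\log d)$ classifiers, using importance weights that make enough of their remainders cancel. ∎

**Randomized defenses.** A distribution over linear classifiers has adversarial risk
$$\mathbb E_{(x,y)}\sup_{\|x'-x\|_\infty\le\epsilon}\mathbb P_f\big(yf(x')\le0\big).$$
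This risk is always at least $N_\epsilon$. The proof of Proposition 1 exhibits a distribution for which it is at most $B(q)$. Hence the largest factor by which such mixtures can beat the best single linear classifier under $\ell_\infty$ attacks is also $\Theta(d/\log d)$.

## 5 Related Work

The closest earlier work concerns randomized classifiers. Pinot et al. [11] study the failure of pure equilibria, and Meunier et al. [7] prove a minimax theorem when both players randomize. Perdomo and Singer [10] compute attacks on finite sets of classifiers, and Dbouk and Shanbhag [3] analyze the risk of finite ensembles. Gnecco Heredia et al. [5] trace the benefit of mixing to classifiers that can be fooled separately but not together, a principle that our example also uses. For the class of all linear classifiers they give a planar example with risks $1/3$ and $1/4$. They obtain the maximal gap for a restricted family of halfspaces. We know of no earlier determination of the worst-case gap for the full class as a function of dimension.

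Universal perturbations were introduced by Moosavi-Dezfooli et al. [9]. Charles et al. [2] show that the max-margin direction is adversarial for all linear separators of a dataset, and that a common step size makes each of them err on at least one point. Proposition 2 guarantees a constant fraction of $W_\epsilon$ at a constant multiple of the budget. Fawzi et al. [4] find a $\sqrt d$ gap between random noise and whitebox perturbations for linear classifiers in the Euclidean norm. Theorem 1 shows that, in $\ell_\infty$, a gap of this order can hold against every generator.

Our proofs use several classical ideas. The factor $d+1$ in Proposition 2 arises as in the centerpoint theorem. The fixed-point lemma is a form of the Hartman–Stampacchia theorem [6], and sparsification by sampling is Maurey's method [12]. The tail bound uses a Riesz-product change of measure, with a split into large and small coefficients as in Montgomery-Smith [8].

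## 6 Conclusion

For binary linear classifiers under $\ell_\infty$ attacks, the minimax guarantee of Adversarial Example Games carries over to error rates with a worst-case loss of $\Theta(d/\log d)$. We have also found the order of this loss at every larger budget, both for unrestricted targets and for targets with zero clean error. Our constants are not optimized, and the logarithmic gain in Proposition 4 is asymptotic. Efficient algorithms, Euclidean perturbations and multiclass problems are not covered here.

## Broader Impact

A guarantee on cross-entropy should not be read as a guarantee on attack success. In the other direction, a model's resistance to transfer attacks does not show that it is robust. On our dataset, a randomly drawn classifier resists any fixed generator and still fails once its weights are known.

## References

[1] A. J. Bose, G. Gidel, H. Berard, A. Cianflone, P. Vincent, S. Lacoste-Julien, W. L. Hamilton. Adversarial example games. NeurIPS, 2020.

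[2] Z. Charles, H. Rosenberg, D. Papailiopoulos. A geometric perspective on the transferability of adversarial directions. AISTATS, 2019.

[3] H. Dbouk, N. Shanbhag. On the robustness of randomized ensembles to adversarial perturbations. ICML, 2023.

[4] A. Fawzi, O. Fawzi, P. Frossard. Analysis of classifiers' robustness to adversarial perturbations. Machine Learning, 2018.

[5] L. Gnecco Heredia, M. S. Pydi, L. Meunier, B. Negrevergne, Y. Chevaleyre. On the role of randomization in adversarially robust classification. NeurIPS, 2023.

[6] P. Hartman, G. Stampacchia. On some non-linear elliptic differential-functional equations. Acta Mathematica, 1966.

[7] L. Meunier, M. Scetbon, R. Pinot, J. Atif, Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. ICML, 2021.

[8] S. J. Montgomery-Smith. The distribution of Rademacher sums. Proceedings of the AMS, 1990.

[9] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard. Universal adversarial perturbations. CVPR, 2017.

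[10] J. C. Perdomo, Y. Singer. Robust attacks against multiple classifiers. arXiv:1906.02816, 2019.

[11] R. Pinot, R. Ettedgui, G. Rizk, Y. Chevaleyre, J. Atif. Randomization matters. How to defend against strong adversarial attacks. ICML, 2020.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

---

# Supplementary Materials

## A Proofs

By rescaling the data we take $\epsilon=1$, and we write $W=W_1$. Lower bounds on $T^\tau$ and $U^\tau$ are trivial when no classifier has clean error at most $\tau$, so we ignore that case.

Each $F_f$ is nondecreasing and right-continuous, hence upper semicontinuous. Also $F_{kf}(ks)=F_f(s)$ for $k>0$.

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $M$ in absolute value and with total variance at most $\sigma^2$, is at least $s>0$ with probability at most $\exp\big(-s^2/(2\sigma^2+\frac23Ms)\big)$.

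### A.1 Proof of Proposition 1

*Part 1.* Fix $f$ and a label $y$ with $yb\le0$. The $i$-th point of this class survives the whitebox attack only if $w_0+\frac nKw_i>\|w\|_1$. This implies $w_i>\frac Kn\sum_{j\ge1}|w_j|$, which holds for at most $n/K$ indices. The class has mass $1/2$.

*Part 2.* Take $b=w_0=0$, and draw $w_1,\dots,w_n$ independently with
$$w_j=\begin{cases}1&\text{with probability }1-q,\\-(1-q)/q&\text{with probability }q.\end{cases}$$
These variables are centered and bounded by $1/q$, and their variance is at most $1/q$. For any fixed $\delta$ with $\|\delta\|_\infty\le C$, Bernstein's inequality gives
$$\mathbb P\Big(\sum_{j\ge1}w_j\delta_j\ge\frac n{2K}\Big)\le\exp\Big(-\frac{qn}{8K^2C^2+\frac43KC}\Big)\le\exp\Big(-\frac{qn}{12K^2C^2}\Big).$$
So, for each $i$ and $\delta$, with probability at least $1-B(q)$,
$$\frac nKw_i-\sum_{j\ge1}w_j\delta_j>\frac n{2K}.\tag{1}$$
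The left side is the margin at $x-y\delta$. Every generator $g\in\mathcal G_C$ therefore has $\mathbb E_f\operatorname{err}(f,g)\le B(q)$, which proves the first bound.

The clean error of $f$ has mean $q$, so it is at most $2q$ with probability at least $1/2$. Conditioning on this event proves the second bound.

*Part 3.* Use the same weights, but set $w_0=n/(Kq)$. Every clean margin is now at least $n/K$. Under attack, coordinate 0 contributes
$$w_0(1-\delta_0)\ge-w_0(C-1)\ge-\frac n{2K}.$$
Hence (1) still implies a positive margin.

*Part 4.* For any $\delta$, the $n$ vectors $e_0+\frac nKe_i-\delta$ are affinely independent. At least $n-1$ of them are therefore linearly independent. Choose $w$ with inner product 1 with each of these, and take $b=0$. ∎

### A.2 Three lemmas

**Lemma 1 (adding classifiers).** Let $f_1,\dots,f_m$ have weight vectors $w_1,\dots,w_m$, and let $\beta\in(0,1)$. Suppose that real numbers $a_i,a_i'$ satisfy $F_{f_i}(a_i)\le\eta$, $F_{f_i}(a_i')\le\eta'$ and
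$$\Big\|\sum_iw_i\Big\|_1\le\sum_i\big(\beta a_i+(1-\beta)a'_i\big).$$
Then $W\le m\eta+\eta'/\beta$.

*Proof.* Let $G_i=(a_i'-a_i)^+$. Outside an event of probability at most $m\eta$, we have $yf_i(x)>a_i$ for all $i$. By Markov's inequality, outside an event of probability at most $\eta'/\beta$, we have $\sum_iG_i\mathbf 1[yf_i(x)\le a_i']\le\beta\sum_iG_i$. When both statements hold,
$$y\sum_if_i(x)>\sum_ia_i+(1-\beta)\sum_iG_i\ge\Big\|\sum_iw_i\Big\|_1 .$$
So $\sum_if_i$ has whitebox error at most $m\eta+\eta'/\beta$. ∎

**Lemma 2 (fixed point).** Let $P\subset\mathbb R^k$ be a compact box, covered by finitely many relatively open sets $O_i$. Let $\Phi_i:P\to\mathbb R^k$ be continuous. There are a point $p\in P$ and a probability vector $\lambda$, supported on $\{i:p\in O_i\}$, with the following property. If coordinate $j$ of $\sum_i\lambda_i\Phi_i(p)$ is positive, then $p_j$ is at its upper endpoint. If it is negative, then $p_j$ is at its lower endpoint.

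*Proof.* Take a continuous partition of unity $\lambda_i(\cdot)$ subordinate to the cover. Apply Brouwer's theorem to $p\mapsto\operatorname{proj}_P\big(p+\sum_i\lambda_i(p)\Phi_i(p)\big)$. ∎

**Lemma 3 (a tail lower bound).** Let $\xi_j\sim\operatorname{Ber}(q_j)$ be independent, with $0<\alpha\le q_j\le1-\alpha$, and put $\nu_j=q_j(1-q_j)$. Split a vector $\zeta\in\mathbb R^d$ as $\zeta=v+r$, where $v_j$ is the projection of $\zeta_j$ onto $[-\frac1{1-q_j},\frac1{q_j}]$. Suppose that $V=\sum_j\nu_jv_j^2\le t$, where $t\ge1$. With probability at least $e^{-t}\big(\frac{\alpha}{3t}\big)^2$, both of the following hold:

1. $\xi_j=1$ whenever $r_j>0$, and $\xi_j=0$ whenever $r_j<0$.
2. $X:=\sum_jv_j(\xi_j-q_j)\ge V-1$.

*Proof.* The product $L=\prod_j\big(1+v_j(\xi_j-q_j)\big)$ is nonnegative. It satisfies $\mathbb EL=1$ and $\mathbb EL^2=\prod_j(1+\nu_jv_j^2)\le e^t$.

Under the measure $\mathbb Q$ with density $L$, the $\xi_j$ are independent with means $q_j+\nu_jv_j$. This mean is 1 if $r_j>0$ and 0 if $r_j<0$. So the first statement holds $\mathbb Q$-almost surely. Moreover $\mathbb E_{\mathbb Q}X=V$, and
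$$\operatorname{Var}_{\mathbb Q}X=\sum_j\nu_jv_j^2\big(1+(1-q_j)v_j\big)(1-q_jv_j)\le V\Big(1+\frac1\alpha\Big)\le\frac{2t}\alpha .$$
By Cantelli's inequality, the event $E$ of the lemma has $\mathbb Q(E)\ge(1+2t/\alpha)^{-1}\ge\alpha/(3t)$. By Cauchy–Schwarz, $\mathbb Q(E)^2\le e^t\,\mathbb P(E)$. ∎

### A.3 Proof of Proposition 2

Let $\eta>T_1$. As $f$ varies, the open sets $\{u:F_f(w\cdot u)<\eta\}$ cover $[-1,1]^d$. Pass to a finite subcover and apply Lemma 2 with $\Phi_i=w_i$. We obtain a point $u$ and an average $\bar f=\sum_i\lambda_if_i$ whose weight vector satisfies
$$\bar w\cdot u=\|\bar w\|_1 .\tag{2}$$
Every classifier in the average has $F_{f_i}(w_i\cdot u)<\eta$. By Carathéodory's theorem we can keep $\bar w$ unchanged while using at most $d+1$ of them. Outside an event of probability at most $(d+1)\eta$,
$$y\bar f(x)>\sum_i\lambda_iw_i\cdot u=\|\bar w\|_1 .$$
Hence $W\le(d+1)\eta$. Let $\eta\downarrow T_1$.

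For the second bound, let $\eta>T_C^\tau$. Repeat the argument with the sets $\{u:F_f(Cw\cdot u)<\eta\}$, using only classifiers with $F_f(0)\le\tau$. Apply Lemma 1 to the at most $d+1$ classifiers $\lambda_if_i$ with $\lambda_i>0$, taking
$$a_i=0,\qquad a_i'=C\lambda_iw_i\cdot u,\qquad\beta=1-1/C .$$
Its norm condition is (2). We get $W\le(d+1)\tau+\eta/\beta$. Let $\eta\downarrow T_C^\tau$. ∎

### A.4 Proof of Proposition 3

For $u\in[-1,1]^d$, let $\delta^u=2u+(C-2)(2\xi-\mathbf 1)$, with $\xi$ uniform on $\{0,1\}^d$. Then $\|\delta^u\|_\infty\le C$.

**Claim.** Suppose that for every $u$ there is a classifier with $F_f(0)\le\tau$ and $\mathbb EF_f(w\cdot\delta^u)<\eta$. Then $W\le m\tau+2e^{4t}\eta$.

The first bound of the proposition follows by letting $\eta\downarrow U^\tau_C$. For the second, consider the generator that uses $0$ or $\delta^u$ with equal probability. It shows that the hypothesis holds whenever $\tau=\eta>2U_C$.

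*Proof of the claim.* If one of these classifiers has $w=0$, then $W<\eta$ and we are done. Otherwise, split each $w=v+r$ as in Lemma 3 with $q_j=\frac12$, and rescale the classifier so that
$$\tfrac14\|v\|_2^2+\tfrac12\|r\|_1=t .$$
On the event of Lemma 3,
$$w\cdot(\xi-\tfrac12\mathbf 1)\ge\tfrac14\|v\|_2^2-1+\tfrac12\|r\|_1\ge t/2 .$$
This event has probability at least $e^{-t}/(36t^2)\ge e^{-4t}$. So $\mathbb EF_f(w\cdot\delta^u)<\eta$ implies
$$F_f\big(2w\cdot u+(C-2)t\big)\le e^{4t}\eta.\tag{3}$$

Apply Lemma 2, as in A.3, to the open sets $\{u:\mathbb EF_f(w\cdot\delta^u)<\eta\}$. We get a point $u$ and a distribution $\lambda$ on classifiers satisfying (3), whose mean weight vector $\bar w$ satisfies (2). Draw $f_1,\dots,f_m$ independently from $\lambda$. Then
$$\mathbb E\Big[\Big\|\sum_iw_i\Big\|_1-\sum_iw_i\cdot u\Big]\le\mathbb E\Big\|\sum_i(w_i-\bar w)\Big\|_1\le4mt+2\sqrt{dmt}.$$
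The two terms come from $\|r\|_1\le2t$, and from $\|v\|_2^2\le4t$ together with Cauchy–Schwarz.

The choice of $m$ gives $2\sqrt{dmt}\le Cmt/4$. Since $C\ge20$, the right side is at most $(C-2)mt/2$. Some outcome therefore satisfies the norm condition of Lemma 1 with
$$\beta=\tfrac12,\qquad a_i=0,\qquad a_i'=2w_i\cdot u+(C-2)t .$$
The lemma proves the claim. ∎

### A.5 Proof of Proposition 4

By Proposition 2, we may assume that $d$ exceeds a large absolute constant. Set
$$t=\tfrac14\log d,\qquad\alpha=t^{-4},\qquad\beta=d^{-3/5},\qquad\gamma=\tfrac1{12},\qquad m=\Big\lceil\frac d{\gamma^2t}\Big\rceil .$$
Fix $\eta>U_1$. It suffices to prove that
$$W\le(2m+2d^{9/10})\,\eta.\tag{4}$$

**Step 1: a compact family of attacks.** To each $h\in[-2,2]$ we associate an interval $[l,l+s]\subseteq[-1,1]$ and a probability $q$. They depend continuously on $h$.

| Range of $h$ | $s$ | $l$ | $q$ |
|---|---|---|---|
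| $[-2,-1]$ | $2(2+h)$ | $-1$ | $\alpha$ |
| $[-1,1]$ | $2$ | $-1$ | $\frac12+(\frac12-\alpha)h$ |
| $[1,2]$ | $2(2-h)$ | $1-s$ | $1-\alpha$ |

For $(h,\pi)\in[-2,2]^d\times[0,1]^d$, define
$$u_j=l_j+s_j\pi_j,\qquad\delta_j=l_j+s_j\xi_j,\qquad\bar\delta=\mathbb E\delta,$$
where the $\xi_j\sim\operatorname{Ber}(q_j)$ are independent. Using $u$ or $\delta$ with equal probability is a universal generator of budget 1. So some classifier has error below $\eta$ against it. By right-continuity, there is $\kappa>0$ for which this classifier satisfies
$$F_f(w\cdot u+2\kappa\|w\|_1)+\mathbb EF_f(w\cdot\delta+2\kappa\|w\|_1)<2\eta.\tag{5}$$

For fixed $f$ and $\kappa$, condition (5) is open in $(h,\pi)$. It is preserved when $\kappa$ decreases or $f$ is multiplied by a positive number. By compactness, there are a single $\kappa\in(0,1]$ and a finite list of classifiers such that, at each $(h,\pi)$, one of them satisfies (5). If a classifier with $w=0$ satisfies (5), then $W<\eta$. So we assume that all the weight vectors are nonzero.

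From now on we restrict the parameters to the box $P$ on which $|h_j|\le2-\kappa/2$. On $P$ we have $s_j\ge\kappa$.

**Step 2: two thresholds for each classifier.** Given a parameter and a classifier, split $s_jw_j=v_j+r_j$ as in Lemma 3, and put
$$V=\sum_j\nu_jv_j^2,\qquad R=\sum_j\big((1-\pi_j)r_j^++\pi_jr_j^-\big).$$
Rescale the classifier so that
$$V+\beta R+\kappa\|w\|_1=t.\tag{6}$$
As a function of the scale, the left side increases strictly from 0 to infinity. It is jointly continuous in the scale and the parameter. So the required scale is unique and depends continuously on the parameter.

Since $\nu_j\ge\alpha/2$, for large $d$ we have
$$\|v\|_\infty\le\|v\|_2\le\sqrt2\,t^{5/2}<1/\alpha\qquad\text{and}\qquad\|v\|_1\le1/\beta.\tag{7}$$
In particular, $r_j\ge0$ when $h_j>1$, and $r_j\le0$ when $h_j<-1$. Thus $r_j>0$ implies $l_j+s_j=1$, and $r_j<0$ implies $l_j=-1$.

Write $w=w'+w''$, with $w'_j=v_j/s_j$ and $w''_j=r_j/s_j$. The last observation gives, for every $\theta\in[0,1]^d$,
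$$\sum_jw_j(l_j+s_j\theta_j)=\|w''\|_1+w'\cdot\bar\delta+\sum_jv_j(\theta_j-q_j)-\sum_j\big((1-\theta_j)r_j^++\theta_jr_j^-\big).$$
Define
$$A=\|w''\|_1+w'\cdot\bar\delta+2\kappa\|w\|_1,\qquad a=A-R-\|v\|_1,\qquad a'=A+V-1 .$$
Taking $\theta=\pi$ shows that $w\cdot u+2\kappa\|w\|_1\ge a$. Taking $\theta=\xi$ and using Lemma 3 shows that $w\cdot\delta+2\kappa\|w\|_1\ge a'$ with probability at least $d^{-1/4}/(9t^{10})\ge d^{-3/10}$. Hence (5) implies
$$F_f(a)\le2\eta,\qquad F_f(a')\le2d^{3/10}\eta.\tag{8}$$
By (6), (7) and $\beta V\le1$, we also have
$$\beta a+(1-\beta)a'\ge A+V-\beta R-3=\|w''\|_1+w'\cdot\bar\delta+\kappa\|w\|_1+t-3-2\beta R.\tag{9}$$

**Step 3: the fixed point.** Apply Lemma 2 on $P$, with the cover given by (5). For each classifier, let the $\pi_j$-coordinate of $\Phi$ be $r_j$, and let the $h_j$-coordinate be
$$mv_j-(2q_j-1)\Big(\frac1{\gamma\nu_j}+\gamma mv_j^2\Big).$$
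We obtain a parameter $(h,\pi)$, which stays fixed from now on, and a distribution $\lambda$ on classifiers that satisfy (6)–(9).

Let $\sigma_j$ be the sign of $h_j$, with $\sigma_j=1$ if $h_j=0$. Put
$$M_j=m\,\mathbb E_\lambda v_j,\qquad S_j=m\,\mathbb E_\lambda v_j^2,\qquad\Delta_j=|2q_j-1|\Big(\frac1{\gamma\nu_j}+\gamma S_j\Big).$$
The conclusion of Lemma 2 for $h_j$ says that
$$\sigma_jM_j\ge\Delta_j,\quad\text{with equality unless }s_j=\kappa.\tag{10}$$
Its conclusion for $\pi_j$ says that $\pi_j=1$ if $\mathbb E_\lambda r_j>0$, and $\pi_j=0$ if $\mathbb E_\lambda r_j<0$. Consequently
$$\mathbb E_\lambda R=\sum_j\mu_j,\qquad\text{where }\mu_j=\min(\mathbb E_\lambda r_j^+,\mathbb E_\lambda r_j^-).\tag{11}$$

**Step 4: sampling.** Let $k=\lfloor m/64\rfloor$, so that $1\le k\le d$. Let $J$ be a set of $k$ coordinates with the largest values of $\mu_j$. Define a probability density with respect to $\lambda$ by
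$$\rho=\frac12+\frac1{4k}\sum_{j\in J}\Big(\frac{r_j^+}{\mathbb E_\lambda r_j^+}+\frac{r_j^-}{\mathbb E_\lambda r_j^-}\Big),$$
where a ratio with zero denominator is replaced by 1.

Draw $f_1,\dots,f_m$ independently from $\rho\lambda$, and put $\omega_i=1/\rho(f_i)\le2$. For every function $\phi$ of a classifier, $\mathbb E\sum_i\omega_i\phi(f_i)=m\,\mathbb E_\lambda\phi$. With the index $i$ marking quantities that belong to $f_i$, define
$$Y_j=\sum_i\omega_iv_{ij},\qquad H_{j,\pm}=\sum_i\omega_ir_{ij}^\pm,$$
$$\Gamma=\sum_j\min(H_{j,+},H_{j,-}),\qquad\Lambda=\sum_j\big((1-q_j)Y_j^++q_jY_j^-\big).$$
Then $\mathbb EY_j=M_j$ and $\operatorname{Var}Y_j\le2S_j$.

Since $s_j\le2$,
$$\Big\|\sum_i\omega_iw_i''\Big\|_1\le\sum_i\omega_i\|w_i''\|_1-\Gamma .$$
Let $\mathcal E$ be the event that $\sigma_jY_j\ge0$ for all $j$ with $|h_j|>1$. On $\mathcal E$, a positive $Y_j$ implies $1-\bar\delta_j=s_j(1-q_j)$, and a negative $Y_j$ implies $1+\bar\delta_j=s_jq_j$. So on $\mathcal E$,
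$$\Big\|\sum_i\omega_iw_i'\Big\|_1=\sum_i\omega_iw_i'\cdot\bar\delta+\Lambda .$$
Combining these two relations with (9) gives, on $\mathcal E$,
$$\sum_i\omega_i\big(\beta a_i+(1-\beta)a_i'\big)-\Big\|\sum_i\omega_iw_i\Big\|_1\ge Z,\tag{12}$$
where
$$Z=\Gamma-\Lambda+\sum_i\omega_i\big(\kappa\|w_i\|_1+t-3-2\beta R_i\big).$$
It remains to find an outcome in $\mathcal E$ with $Z\ge0$.

**Step 5: three estimates.**

*The cancellation $\Gamma$.* Take $j\in J$ with $\mu_j>0$. Each summand of $H_{j,\pm}$ lies in $[0,4k\,\mathbb E_\lambda r_j^\pm]$. Hence $\operatorname{Var}H_{j,\pm}\le4km(\mathbb E_\lambda r_j^\pm)^2$.

By Chebyshev's inequality, each of the two sums falls below half its mean with probability at most $16k/m\le1/4$. Their minimum is therefore at least $m\mu_j/2$ with probability at least $1/2$. By (11) and the choice of $J$,
$$\mathbb E\Gamma\ge\frac m4\cdot\frac kd\,\mathbb E_\lambda R\ge2\beta m\,\mathbb E_\lambda R.\tag{13}$$
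The last step holds for large $d$ because $k/d$ has order $1/\log d$.

*The loss $\Lambda$.* Let $p_j=\min(q_j,1-q_j)\le2\nu_j$. The $j$-th term of $\Lambda$ equals $p_j\sigma_jY_j+(\sigma_jY_j)^-$. If $s_j=\kappa$, then $|M_j|\le\kappa m\,\mathbb E_\lambda|w_j|$. So, by (10), in all cases
$$p_j\sigma_jM_j\le\frac2\gamma+2\gamma\nu_jS_j+\kappa m\,\mathbb E_\lambda|w_j| .$$

A random variable $X$ with mean $\mu\ge0$ satisfies $\mathbb EX^-\le\frac12\sqrt{\operatorname{Var}X}$. If $\mu>0$, it also satisfies $\mathbb EX^-\le\operatorname{Var}X/(4\mu)$, because $x^-\le(x-\mu)^2/(4\mu)$. We apply these bounds to $X=\sigma_jY_j$.

- If $p_j\le\frac14$, then $\mu\ge1/(2\gamma\nu_j)$ by (10). Hence $\mathbb EX^-\le\gamma\nu_jS_j$.
- If $p_j>\frac14$, then $\nu_j\ge\frac3{16}$. Hence $\mathbb EX^-\le\sqrt{S_j/2}\le\gamma\nu_jS_j+\frac1{8\gamma\nu_j}\le\gamma\nu_jS_j+\frac1\gamma$.

We have $\sum_j\nu_jS_j=m\,\mathbb E_\lambda V\le mt$ and $d\le\gamma^2mt$. Summing over $j$ gives
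$$\mathbb E\Lambda\le\frac{3d}\gamma+3\gamma mt+\kappa m\,\mathbb E_\lambda\|w\|_1\le\frac{mt}2+\kappa m\,\mathbb E_\lambda\|w\|_1.\tag{14}$$

*The event $\mathcal E$.* If $|h_j|>1$, then $\nu_j\le\alpha$ and $|2q_j-1|\ge\frac12$. So $\Delta_j\ge6t^4+S_j/24$, and $\operatorname{Var}Y_j\le48\Delta_j$. By (7), the centered summands of $Y_j$ are bounded by $6t^{5/2}$. Bernstein's inequality and (10) give
$$\mathbb P(\sigma_jY_j<0)\le\exp\Big(-\frac{\Delta_j}{96+4t^{5/2}}\Big)\le e^{-t^{3/2}} .$$
For large $d$, it follows that
$$\mathbb P(\mathcal E^c)\le d\,e^{-t^{3/2}}<\beta/24.\tag{15}$$

**Step 6: conclusion.** By (13) and (14),
$$\mathbb EZ\ge m(t-3)-\frac{mt}2\ge\frac{mt}4 .$$
On the other hand, (6) gives
$$\Gamma\le\sum_j\big((1-\pi_j)H_{j,+}+\pi_jH_{j,-}\big)=\sum_i\omega_iR_i\le\frac{2mt}\beta .$$
So $Z\le\Gamma+4mt\le6mt/\beta$ always. Together these bounds imply $\mathbb P(Z\ge0)\ge\beta/24$.

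By (15), some outcome in $\mathcal E$ has $Z\ge0$. For this outcome, apply Lemma 1 to the classifiers $\omega_if_i$ with thresholds $\omega_ia_i$ and $\omega_ia_i'$. Its hypotheses hold by (8) and (12), and its conclusion is (4). ∎

### A.6 Proofs of Theorems 1 and 2

**Theorem 1, part 1.** For $C\le20$, use Proposition 4 together with $U_C\ge U_1$ and $\psi(C^2/d)\le400\,\psi(1/d)$.

For $C\ge20$, let $D=d/C^2$, and apply Proposition 3 with $t=\max(2,\frac18\log D)$. Then $e^{4t}\le e^8+\sqrt D$ and $\log(1+D)\le9t$. Also
$$\frac1{\psi(1/D)}=\frac D{\log(1+D)}\ge\max(1,\sqrt D).$$
Therefore $2m+4e^{4t}=O\big(1/\psi(1/D)\big)$.

**Theorem 1, part 2.** The dataset $\mathcal D^*$ is separated by $w=e_0$, and Proposition 1 gives $W\ge0.45$. Let $s=1200C^2/n$. If $s\le1/3$, the choice $q=s\log(1/s)$ gives $B(q)=s\log(1/s)+s\le3\psi(s)$. If $s>1/3$, then $3\psi(s)>1$. In both cases $N_C\le3\psi(s)=O(\psi(C^2/d))$.

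**Theorem 2, part 1.** The lower bound follows from $U_C^0\ge\max(T_C^0,U_1)$ and Propositions 2 and 4.

The upper bound is trivial for $C\ge3/2$. Let $C<3/2$, and keep $s$ as above. If $s\le1/3$, apply part 3 of Proposition 1 with $q=\max\big(2(C-1),\,s\log(1/s)\big)$. This gives
$$N_C^0\le2(C-1)+3\psi(s)=O\big(1-\tfrac1C+\psi(1/d)\big).$$
The same bound is trivial if $s>1/3$.

**Theorem 2, part 2.** Apply Proposition 3 with $t=\max\big(2,\frac{256\,\tau d}{C^2W}\big)$. Then $m\tau\le\tau+W/4\le W/2$, so
$$U_C^\tau\ge\frac W4e^{-4t}\ge\frac W4\exp\Big(-8-\frac{1024\,\tau d}{C^2W}\Big).$$
The upper bound is part 2 of Proposition 1 with $q=\tau/2$. ∎
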